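# Horizon-Free Tracking Regret for Networked Microgrids with Bounded Prices: A Lower Bound and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The known tracking regret bound of the online Alternating Direction Method of Multipliers (ADMM) for networked microgrids multiplies the path length of the optimal schedules by $\sqrt T$, where $T$ is the number of time slots. This paper studies how far the bound can be improved. We first show that online ADMM with any fixed penalty can incur regret $\Omega(\sqrt T)$ although one schedule is optimal throughout. We then prove a lower bound, on islanded networks, for all algorithms that produce feasible schedules. It equals, up to a constant, the path length in a sorted norm of $L\log L$ type. Finally, we give a centralized algorithm that matches this bound within an absolute constant. The algorithm applies to separable convex costs under arbitrary fixed linear equations and box constraints, provided that the marginal costs net of the nodal prices have known bounds. It solves one linear program and one ex-post dispatch problem per slot. For $n$ variables and unit bounds, the best horizon-free coefficient of the path length is $\Theta(\log n)$ in the $\ell_1$ norm and $\Theta(\sqrt n)$ in the Euclidean norm. Neighbor-only communication with unrestricted messages costs a further factor of the network diameter in the worst case.**

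***Index Terms*—Networked microgrids, online energy management, tracking regret, lower bounds, separable convex optimization, convex body chasing.**

## NOMENCLATURE

*Numbers and sets*

| Symbol | Description |
|---|---|
| $T$ | Number of time slots |
| $n$ | Number of variables with $\Lambda_i>0$ |
| $\Delta$ | Hop diameter of the network |
| $\mathcal K$ | Set of feasible schedules |

*Parameters*

| Symbol | Description |
|---|---|
| $r_{ij}$, $\chi_{ij}$ | Resistance and reactance-to-resistance ratio of a line |
| $\epsilon$ | Voltage tolerance |
| $\alpha_i$, $\beta_i$ | Purchase and sale prices |
| $\Lambda_i$ | Bound on the net marginal cost of variable $i$ |

*Uncertain quantities and decision variables*

| Symbol | Description |
|---|---|
| $w_i(t)$ | Photovoltaic (PV) output of microgrid $i$ |
| $p_i$, $q_i$, $V_i$ | Real injection, reactive injection, and voltage |
| $P_{ij}$, $Q_{ij}$ | Real and reactive line flows |
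| $x^t$, $u^t$ | Schedules of the algorithm and of a comparator |

## I. INTRODUCTION

The operator of a group of interconnected microgrids has to commit to a schedule before the PV output is known. Ma, Wang, Gupta, and Chen [1] propose to do so without forecasts, by running one iteration of online ADMM [2] in each time slot. They evaluate the method by its tracking regret, which is the cost in excess of the slot-by-slot optimum. Their bound is $O(\sqrt T(1+P))$, where $P$ is the path length of the optimal flows and voltages.

This bound grows with the horizon even when the optimum never moves. Repeating the optimum of the previous slot does not settle the matter, because the dispatch problem is often degenerate. If several microgrids have a surplus and face the same sale price, many ways of dividing the surplus are optimal. A short path through the optimal sets may exist and yet be recognizable only in hindsight.

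In this paper, we determine the worst-case cost of competing with such a path. We use the structure that makes ADMM applicable: the cost is a sum of univariate convex functions, and the variables are coupled linearly. The results are threefold. 1) No fixed penalty removes $\sqrt T$ from the tracking regret of online ADMM. 2) On islanded networks, a move of the optimum by a rearrangement of a vector $\pm v$ can cost any feasible algorithm a constant multiple of $\|v\|_H$, a sorted norm defined in (6). 3) Under a known bound on the net marginal costs, one algorithm pays at most a constant multiple of this norm per move, for every linear coupling. It also competes with paths that are only nearly optimal.

Several lines of work are related. Path-length bounds originate in [3]. Against arbitrary comparators, the optimal rate is $\sqrt{T(1+P)}$ [4]. Repeating the last minimizer gives regret linear in the path length of the minimizers that the algorithm itself selects (see, e.g., [5]). The shortest path through the optimal sets can be handled by convex body chasing [6], [7]. For $n$ variables with slopes of order one, this gives a coefficient $O(n)$ for the $\ell_1$ path length and $O(\min\{n^{3/2},n\sqrt{\log T}\})$ for the Euclidean one. The linear competitive ratio behind these bounds is optimal in every norm [8]. Our coefficients are $O(\log n)$ and $O(\sqrt n)$.

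The closest works are [9] and [10], both of which also charge the algorithm for its own movement. Bansal and Coester [9] obtain the ratio $O(\log n)$ in weighted $\ell_1$ norms for separable monotone convex costs on the simplex. For a single balance equation, the order $\log n$ is therefore essentially theirs. Their auxiliary baseline variables are also the nearest precedent for our algorithm. Bhattacharya *et al.* [10] obtain a logarithmic ratio for packing and covering constraints when a fixed relative violation is allowed, and they show that exact feasibility forces the ratio $\Omega(\sqrt n)$. We show that tracking regret escapes this barrier: it admits a logarithmic coefficient with exact feasibility and any number of coupling equations, including the voltage equations. Our lower bound refines the random elimination argument for uniform task systems [11].

Section II states the model. Section III presents the lower bounds and the algorithm. Section IV evaluates the bounds on two examples, and Section V concludes. The longer proofs are in the appendices.

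## II. PROBLEM FORMULATION

We use the model of [1] with time-invariant capacities. The microgrids form a tree. Microgrid $i$ schedules a turbine output $p_i^g$, a net power $p_i^n$ from PV and trading, a load $p_i^l$, and a reactive injection $q_i$, each in a compact interval. Let $p_i=p_i^g+p_i^n-p_i^l$. With $P_{ij}=-P_{ji}$ and $Q_{ij}=-Q_{ji}$, the linearized DistFlow constraints in per unit are

$$
\begin{aligned}
&p_i=\sum_{j\sim i}P_{ij},\qquad q_i=\sum_{j\sim i}Q_{ij},\\
&V_i-V_j=r_{ij}(P_{ij}+\chi_{ij}Q_{ij}),\qquad |V_i-1|\le\epsilon .
\end{aligned}\tag{1}
$$

The root has voltage $1$. The network is *grid-connected* if the root is a substation with unrestricted, cost-free injections. It is *islanded* if the root is an ordinary microgrid. The cost in slot $t$ is

$$
\sum_i\Big(C_i(p_i^g)+\alpha_i[p_i^n-w_i(t)]^+-\beta_i[w_i(t)-p_i^n]^+\Big),\tag{2}
$$

where $C_i$ is convex quadratic, $\beta_i\le\alpha_i$, and $[a]^+=\max\{a,0\}$. Sales are counted as revenue.

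Listing all scalar variables in a vector $x$ gives an instance of

$$
\text{minimize } f^t(x)=\sum_i f_i^t(x_i)\quad\text{over}\quad \mathcal K=\{x:\ Ex=e,\ x_i\in X_i\ \ \forall i\}.\tag{3}
$$

Here the $f_i^t:\mathbb R\to\mathbb R$ are convex, the $X_i$ are closed intervals, and $\mathcal K$ is nonempty and compact. An initial schedule $x^0\in\mathcal K$ is given. In slot $t$, the algorithm chooses $x^t\in\mathcal K$ and then observes $f^t$. The optimality gap and the tracking regret are

$$
D^t(x):=f^t(x)-\min_{\mathcal K}f^t,\qquad R(T):=\sum_{t=1}^T D^t(x^t).
$$

Let $x^{*t}$ solve (3). Since the constraints are polyhedral, there is a price vector $\pi^t$ for which every function

$$
\ell_i^t(s):=f_i^t(s)-f_i^t(x_i^{*t})-(E^\top\pi^t)_i\,(s-x_i^{*t})\tag{4}
$$

is nonnegative on $X_i$. Summing over $i$ gives

$$
D^t(x)=\sum_i\ell_i^t(x_i),\qquad x\in\mathcal K.\tag{5}
$$

**Assumption 1:** There are known constants $\Lambda_i\ge0$ such that, in every slot, $\pi^t$ can be chosen to make each $\ell_i^t$ $\Lambda_i$-Lipschitz on $X_i$.

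We always use such prices. We number the variables with $\Lambda_i>0$ as $1,\dots,n$ and write $\Lambda x=(\Lambda_1x_1,\dots,\Lambda_nx_n)$. The next lemma shows that the microgrid problem satisfies the assumption. It also gives two cases in which the constants do not grow with the number of microgrids.

**Lemma 2.1:** Consider (1)–(2).

(a) Assumption 1 holds with constants that depend on the network and cost parameters, but not on $T$ or the PV outputs.

(b) Suppose that the network is islanded, that the voltage limits are implied by the other constraints, and that the marginal costs of the adjustable real powers lie in an interval of length $G$. Then one can take $\Lambda_i=G$ for these powers and $\Lambda_i=0$ for all other variables.

(c) Suppose that the network is grid-connected, that $r_{ij}>0$ and $\chi_{ij}\equiv\chi\ge0$, and that all marginal costs lie in $[-G,G]$. Suppose also that, for each microgrid, zero is in the range of $q_i$ and in the interior of the range of $p_i$. Then, after eliminating the flows and the substation injections, one can take the constants $2G$ for real powers, $\chi G$ for reactive powers, and $2G\sum_{j\sim i}1/r_{ij}$ for $V_i$.

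Appendix A contains the proof. In case (c), the voltage limits may bind.

A *centralized* algorithm knows all past PV outputs. In a *neighbor-only* algorithm, information travels one hop per slot, so that in slot $t$ microgrid $j$ knows $w_i(s)$ only for $s\le t-\max\{1,\operatorname{dist}(i,j)\}$. Message sizes are unrestricted, and the network and cost parameters are common knowledge.

For $v\in\mathbb R^n$, let $\sigma_m(v)$ be the sum of the $m$ largest numbers among $|v_1|,\dots,|v_n|$. We measure the moves of a comparator by

$$
\|v\|_H:=\sum_{m=1}^n\frac{\sigma_m(v)}{m},\tag{6}
$$

a discrete form of the Hardy–Littlewood $L\log L$ norm. The averages $\sigma_m/m$ are nonincreasing, and $\sigma_m\le\min\{\|v\|_1,\sqrt m\|v\|_2\}$. Hence

$$
\|v\|_1\le\|v\|_H\le\min\{(1+\ln n)\|v\|_1,\ 2\sqrt n\,\|v\|_2\}.\tag{7}
$$

Our lower bounds use the following instances.

**Example 2.1 (trading network):** Take any islanded tree and select $n\ge2$ *trading* microgrids. Each has a fixed load $b>0$, no turbine, $p_i^n\in[0,2b]$, $w_i(t)\in[0,2b]$, and prices $\alpha>\beta\ge0$. All other powers are zero. Let $b$ be small enough that the voltage limits are redundant. Put $G=\alpha-\beta$, $x_i=p_i^n-b$, $a_i(t)=w_i(t)-b$, and $x^0=0$. The feasible schedules are the vectors $x\in[-b,b]^n$ with $\sum_ix_i=0$. Up to a term independent of the schedule, their cost is

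$$
G\sum_i[x_i-a_i(t)]^+.\tag{8}
$$

By Lemma 2.1(b), we can take $\Lambda_i=G$.

## III. TRACKING REGRET OF ONLINE ENERGY MANAGEMENT

### A. Online ADMM

In online ADMM [1, eq. (22)], each microgrid keeps local copies of the shared variable $z$, which consists of the flows and voltages. After slot $t$, it minimizes its part of the augmented Lagrangian of $f^t$ with penalty $\rho$. Then $z$ and the multipliers are updated once. We start from zero flow and zero multipliers and evaluate the feasible schedule determined by $z^t$.

**Proposition 3.1:** Consider Example 2.1 with $\beta=0$ and two microgrids joined by a line of zero impedance. For every even $T\ge4$ and every $\rho>0$, there is a PV sequence for which one schedule is optimal in all slots and online ADMM has $R(T)\ge Gb\sqrt T/8$.

Appendix B contains the proof. Removing $\sqrt T$ therefore requires a different algorithm.

### B. Lower Bound for All Algorithms

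The next result applies to every direction in which the optimum can move. In its construction, clouds cover the microgrids one at a time in a random order, so that the optimal set shrinks gradually toward a hidden schedule.

**Theorem 3.2:** Consider Example 2.1 and any algorithm, possibly randomized, whose schedules are feasible. Let $\delta=1$ if the algorithm is centralized. If it is neighbor-only, let $\delta$ be the least hop distance between two trading microgrids. Let $v\in[-b,b]^n$ satisfy $\sum_iv_i=0$, and let $L\ge1$ be an integer.

Then there is a PV sequence of $L$ episodes, each of $n\delta$ slots, with two properties. In each episode, one fixed permutation of $v$ or of $-v$ is optimal in all slots. Moreover, for $T=Ln\delta$,

$$
\mathbb E\,R(T)\ \ge\ \tfrac18\,L\,G\,\delta\,\|v\|_H.\tag{9}
$$

Appendix C contains the proof.

### C. Online Ladder Algorithm

We now attain (9) for the general problem (3). To treat upward and downward errors alike, define

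$$
y_i(x)=\Lambda_i(x_i-x_i^0),\qquad y_{n+i}(x)=-y_i(x),\qquad i=1,\dots,n.
$$

Extend $\ell_i^t$ from $X_i$ to $\mathbb R$ with slope $-\Lambda_i$ on the left and $\Lambda_i$ on the right, and set

$$
h_i^t(s)=\ell_i^t\big(\max\{x_i^0+s/\Lambda_i,\ x_i^{*t}\}\big),\qquad
h_{n+i}^t(s)=\ell_i^t\big(\min\{x_i^0-s/\Lambda_i,\ x_i^{*t}\}\big).
$$

Each $h_j^t$ is nonnegative, nondecreasing, convex, and 1-Lipschitz. By (5),

$$
D^t(x)=\sum_{j=1}^{2n}h_j^t(y_j(x)),\qquad x\in\mathcal K.\tag{10}
$$

Let $J=\lceil\log_2(2n)\rceil$ and $m_k=2^{J-k}$, so that $m_0\ge2n$ and $m_J=1$. Define the weights $\omega_k=3\cdot4^{-k-1}$ for $0\le k<J$ and $\omega_J=4^{-J}$. They satisfy

$$
\sum_k\omega_k=1,\qquad \sum_{l>k}\omega_l=\frac{\omega_k}{3}\quad(k<J),\qquad \sum_k2^k\omega_k\le\frac32.\tag{11}
$$

For each $j$, the algorithm keeps a *ladder* $c_{j0}\le\dots\le c_{jJ}$, initially zero. Its rungs are increasingly cautious upper estimates of $y_j$ at a good schedule. Let $\bar c_j=\sum_k\omega_kc_{jk}$. Each slot has three steps.

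*Step 1 (schedule).* Solve the linear program

$$
d=\min_{x\in\mathcal K}\sum_j[y_j(x)-\bar c_j]^+\tag{12}
$$

and implement a minimizer as $x^t$. An optimal dual solution $\lambda\in[0,1]^{2n}$ satisfies

$$
\sum_j\lambda_j\big(y_j(u)-\bar c_j\big)\ge d\qquad\text{for all }u\in\mathcal K.\tag{13}
$$

*Step 2 (raise).* Let $\eta=d+\sum_j\lambda_j(\bar c_j-c_{j0})\ge0$. With $c_{j,J+1}:=c_{jJ}$, set

$$
\tilde c_{jk}=(1-\lambda_j)c_{jk}+\lambda_jc_{j,k+1}+\eta/m_k.\tag{14}
$$

*Step 3 (lower).* After observing $f^t$, solve (3) to obtain the functions $h_j^t$. The ladders for the next slot are

$$
c'_{jk}=\tilde c_{jk}-h_j^t(\tilde c_{jk})+h_j^t(\tilde c_{j,k-1}),\tag{15}
$$

where the last term is omitted for $k=0$.

Step 2 preserves the order of the rungs because $\eta/m_k$ is nondecreasing in $k$. Step 3 preserves it because $c'_{jk}\le\tilde c_{jk}$ for all $k$ and $c'_{jk}\ge\tilde c_{j,k-1}$ for $k\ge1$. The term $\eta/m_k$ plays the role of uniform mixing in the fixed-share method [12]. Its size is determined by (12), so neither $T$ nor a path length has to be known.

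For $a\in\mathbb R^{2n}$, let $S_m(a)=\max_{|I|\le m}\sum_{j\in I}a_j$. The analysis uses the potentials

$$
\Gamma(c)=\sum_j\bar c_j,\qquad \Psi(c,u)=\sum_{k=0}^JS_{m_k}\big((y_j(u)-c_{jk})_j\big).
$$

The first is the total height of the ladders. The second measures how far a comparator $u$ lies above them, counting only the $m_k$ largest excesses on rung $k$.

**Lemma 3.3:** In every slot and for all $u,u'\in\mathcal K$,

$$\Gamma(\tilde c)\le\Gamma(c)+\tfrac92\eta-3d,\tag{16}$$

$$\Psi(\tilde c,u)\le\Psi(c,u)-\tfrac12\eta,\tag{17}$$

$$\Gamma(c')\le\Gamma(\tilde c)-\tfrac23\big(D^t(x^t)-d\big),\tag{18}$$

$$\Psi(c',u)\le\Psi(\tilde c,u)+D^t(u),\tag{19}$$

$$\Psi(c,u')\le\Psi(c,u)+4\|\Lambda(u'-u)\|_H.\tag{20}$$

Appendix D contains the proof.

**Theorem 3.4:** Suppose that problem (3) satisfies Assumption 1. The ladder algorithm produces feasible schedules. For every $T$ and every sequence $u^1,\dots,u^T\in\mathcal K$, with $u^0=x^0$,

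$$
R(T)\le14\sum_{t=1}^TD^t(u^t)+54\sum_{t=1}^T\|\Lambda(u^t-u^{t-1})\|_H.\tag{21}
$$

For the microgrid problem on a network of diameter $\Delta\ge1$, a neighbor-only algorithm with feasible schedules satisfies (21) with $54\Delta$ in place of $54$.

*Proof:* Let $c^t$ be the ladders after slot $t$, and let $\Phi^t=\Gamma(c^t)+9\Psi(c^t,u^t)$. Then $\Phi^0=0$. Since $\sum_jy_j(u)=0$ and $m_0\ge2n$,

$$
\Gamma(c)\ge\sum_jc_{j0}=-\sum_j\big(y_j(u)-c_{j0}\big)\ge-\Psi(c,u).
$$

As $\Psi\ge0$, it follows that $\Phi^T\ge0$. In slot $t$, apply (20) to pass from $u^{t-1}$ to $u^t$, and then apply (16)–(19) with $u=u^t$. The terms in $\eta$ cancel, and $d\ge0$ has a negative coefficient. Thus

$$
\Phi^t-\Phi^{t-1}\le-\tfrac23D^t(x^t)+9D^t(u^t)+36\|\Lambda(u^t-u^{t-1})\|_H.
$$

Summing over $t$ proves (21).

For the second statement we use the interleaving device of [13]. In slot $t$, every microgrid knows all PV outputs up to slot $t-\Delta$. Each microgrid runs $\Delta$ copies of the algorithm, one for each residue of $t$ modulo $\Delta$, with common tie-breaking. All microgrids then compute the same feasible schedule. By the triangle inequality, the part of the comparator seen by one copy has path length at most that of the whole comparator. Adding (21) over the copies completes the proof. ∎

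The first sum in (21) vanishes for every selection of optimal schedules, including the shortest one. Theorems 3.2 and 3.4 therefore identify the best way to measure their path length.

**Corollary 3.5:** Consider centralized algorithms with feasible schedules in Example 2.1. Call a permutation-invariant norm $\mathcal N$ on $\mathbb R^n$ *attainable* if some algorithm satisfies

$$
\mathbb E\,R(T)\le\sum_{t=1}^T\mathcal N(u^t-u^{t-1})+o(T)
$$

uniformly over all PV sequences and all selections of optimal schedules $u^t$.

(a) The norm $54G\|\cdot\|_H$ is attainable, and every attainable norm satisfies $\mathcal N(v)\ge G\|v\|_H/16$ whenever $\sum_iv_i=0$.

(b) The best attainable multiples of $\|\cdot\|_1$ and $\|\cdot\|_2$ have coefficients $\Theta(G\log n)$ and $\Theta(G\sqrt n)$, respectively.

(c) If the trading microgrids are the tips of $n$ equally long feeders with a common hub, the same statements hold for neighbor-only algorithms with $G\Delta$ in place of $G$.

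*Proof:* Attainability follows from (21) and (7). For the converse, scale $v$ into $[-b,b]^n$. The optimal schedules in Theorem 3.2 have $\mathcal N$-path length at most $2L\mathcal N(v)$. Dividing (9) by $L$ and letting $L\to\infty$ gives $\mathcal N(v)\ge G\delta\|v\|_H/16$.

For (b), the vector $v=(1,-1,0,\dots,0)$ has $\|v\|_H\ge\frac12(\ln n)\|v\|_1$. A vector with $\lfloor n/2\rfloor$ entries $1$, as many entries $-1$, and any remaining entry zero has $\|v\|_H\ge\sqrt{n/2}\,\|v\|_2$. In (c), we have $\delta=\Delta$. ∎

We can now compare with [1, Theorem 3.2]. Suppose that the shared variable determines the schedule, with $\|u-u'\|_2\le\kappa\|z-z'\|_2$ on $\mathcal K$. This corresponds to the nonsingularity of the local constraint matrix that the bound in [1] requires. Then (7) and (21) give

$$
R(T)\le108\,\kappa\,\sqrt n\,\Big(\max_i\Lambda_i\Big)\sum_{t=1}^T\|z^{*t}-z^{*(t-1)}\|_2,\tag{22}
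$$

where $z^{*0}$ belongs to $x^0$. The quantity $\sqrt n\max_i\Lambda_i$ takes the place of the Euclidean gradient bound in [1], and $\sqrt T$ is replaced by an absolute constant.

Some such condition on $z$ is necessary. Consider one islanded microgrid with load $b$ and $p^g,p^n\in[0,b]$, whose turbine has marginal costs strictly between $\beta$ and $\alpha$. Its shared variable is constant. The outputs $w=0$ and $w=b$ have different unique optima, so choosing between them independently at random forces linear regret.

## IV. NUMERICAL EXAMPLES

The values below are computed from the formulas of this paper, without simulation.

First consider Example 2.1 with 37 trading microgrids, the size of the test system in [1]. Suppose that a transfer of $b$ between one unknown pair of microgrids is optimal in all slots. By (23) in Appendix C, every algorithm can be made to lose $Gb\sum_{m=1}^{36}1/m>4.17\,Gb$ within 37 slots. By (21), the ladder algorithm loses less than $400\,Gb$ over any horizon. We have not optimized the constants.

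The second example shows the use of nearly optimal comparators. Take two trading microgrids with sale prices $\beta_1=0$ and $\beta_2=\varepsilon\in(0,\alpha)$, and let $T$ be even. Let $w=(2b,2b)$ in odd slots and $w=(b,b)$ in even slots. The optimum is unique and alternates between $(b,-b)$ and $(0,0)$, so its path length is linear in $T$. Repeating the previous optimum incurs regret at least $(\alpha-\varepsilon)bT/2$. The comparator $u^t\equiv0$ has gap $\varepsilon b$ in odd slots and zero in even slots. Hence (21) gives $R(T)\le7\varepsilon bT$, which vanishes with the price difference.

## V. CONCLUSION

The factor $\sqrt T$ in the tracking regret is unavoidable for online ADMM with a fixed penalty, but another algorithm removes it. For separable costs with linear coupling and bounded net marginal costs, the path length in the norm (6) bounds the regret. On islanded trading networks, no permutation-invariant norm improves on it by more than a constant. Our algorithm uses global linear programs and a price bound. Unlike [1], we give no bound on the variation of its own schedules. Whether (21) can be attained with messages as small as those of ADMM remains open.

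## APPENDIX A
## PROOF OF LEMMA 2.1

(a) There is a subgradient $g$ of $f^t$ at $x^{*t}$ such that $-g$ lies in the normal cone of $\mathcal K$. By (2), $g$ is bounded independently of the PV outputs. The normal cone is generated by the rows of $E$, their negatives, and the normals of the active bounds. By Carathéodory's theorem, $-g$ is a nonnegative combination of linearly independent generators. There are finitely many such families, so the coefficients, and hence $\pi^t$, are uniformly bounded.

(b) On a tree without voltage limits, the only constraint that couples the real powers is $\sum_ip_i=0$. Give every real balance equation the optimal multiplier $\pi$ of this constraint, and give the other equations multiplier zero. Then (4) vanishes for the flows, voltages, and reactive powers.

If $\pi$ is above the interval of marginal costs, all injections are maximal at the optimum. They still minimize the Lagrangian when $\pi$ is lowered to the upper end of the interval. The case of a low $\pi$ is symmetric. Thus $\pi$ can be taken in the interval, and the slopes in (4) are at most $G$ in magnitude.

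(c) Let $(\mathcal LV)_i=\sum_{j\sim i}(V_i-V_j)/r_{ij}$. Eliminating the flows leaves $p_i+\chi q_i=(\mathcal LV)_i$ at every nonroot node. Let $\pi_i$ be optimal multipliers of these equations, and set $\pi=0$ at the root. By the symmetry of $\mathcal L$, the Lagrangian is

$$
f^t-\sum_i\pi_i(p_i+\chi q_i)+\sum_iV_i(\mathcal L\pi)_i .
$$

Suppose that $\max_i\pi_i>G$. By connectivity, some maximizer $i$ has a neighbor with a smaller price, so $(\mathcal L\pi)_i>0$. The optimum minimizes the Lagrangian, which forces $V_i=1-\epsilon$ and therefore $(\mathcal LV)_i\le0$. On the other hand, $\pi_i>G$ forces $p_i$ and $\chi q_i$ to their maxima, so $p_i+\chi q_i>0$. This is a contradiction. Symmetrically, $\min_i\pi_i\ge-G$. The stated constants follow from $|\pi_i|\le G$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 3.1

With zero impedance, the voltages decouple from the real flow. Let $z$ be this flow and $F_1,F_2\in[-b,b]$ its local copies. Put $\zeta_1=w_1-b$ and $\zeta_2=b-w_2$, both in $[-b,b]$. The local costs are $G[F_1-\zeta_1]^+$ and $G[\zeta_2-F_2]^+$. The gap of $z$ is $G$ times its distance to the interval with endpoints $\zeta_1$ and $\zeta_2$.

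Let $\tau=G/\rho$. The two multipliers always sum to zero, so we write them as $-\rho\mu$ and $\rho\mu$. Without the bounds $\pm b$, the local updates make $F_1$ and $F_2$ the projections of $\zeta_1$ and $\zeta_2$ onto

$$
I_1=[z+\mu-\tau,\ z+\mu]\qquad\text{and}\qquad I_2=[z-\mu,\ z-\mu+\tau],
$$

respectively. The remaining updates are $z'=(F_1+F_2)/2$ and $\mu'=\mu-(F_1-F_2)/2$.

Suppose that $\mu\in[0,\tau]$ and $|z|\le b$, as is true initially. Then both intervals contain $z$, so $F_i$ lies between $z$ and $\zeta_i$ and satisfies the bounds. Also $F_1-F_2\in[2\mu-2\tau,2\mu]$, so $\mu'\in[0,\tau]$. The formulas therefore hold in all slots, and they give $|z'-z|\le\tau/2$.

If $\tau\le b/\sqrt T$, take $\zeta_1=\zeta_2=b$ throughout. The flow $b$ is always optimal, while $z\le b/2$ in the first $\lceil\sqrt T\rceil$ slots. Hence $R(T)\ge Gb\sqrt T/2$.

If $\tau>b/\sqrt T$, take $\zeta_1=0$ throughout, so that zero flow is always optimal. Take $\zeta_2=0$ in even slots, where the gap is then $G|z|$. In an odd slot there are two cases.

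- If $|z|>b/2$, take $\zeta_2=0$. The gap exceeds $Gb/2$.
- If $|z|\le b/2$, the interval $I_2\cap[-b,b]$ has length at least $\min\{\tau,b/2\}\ge b/\sqrt T$. The choices $\zeta_2=\pm b$ put $F_2$ at its two endpoints and give the same $F_1$. One of them gives $|z'|\ge b/(4\sqrt T)$, and we take that one.

Each pair of slots thus contributes at least $Gb/(4\sqrt T)$, and $R(T)\ge Gb\sqrt T/8$. The iteration is deterministic, so this PV sequence can be fixed in advance. ∎

## APPENDIX C
## PROOF OF THEOREM 3.2

Sort $v$ so that $v_1\ge\dots\ge v_n$. For any vector, let $s_m(\cdot)$ denote the sum of its $m$ largest entries.

*One episode.* Assign the ranks $1,\dots,n$ to the trading microgrids uniformly at random. The episode has phases $m=n,n-1,\dots,1$, each of $\delta$ slots. In phase $m$, a microgrid of rank $k\ge m$ has $a_i=v_k$, and the others have $a_i=b$. The schedule $u_i=v_{\operatorname{rank}(i)}$ is feasible and makes (8) vanish. It is therefore optimal throughout, and (8) is the gap.

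*The schedules in a phase do not depend on the PV outputs of that phase.* This is immediate for centralized algorithms, since $\delta=1$. For a neighbor-only algorithm, fix its random seed and all earlier outputs. Change the outputs of one trading microgrid $i$ during the phase. No other trading microgrid learns of the change within the phase, so $x_j$ is unchanged for $j\ne i$. Both schedules are balanced, so $x_i$ is unchanged as well. Changing the microgrids one at a time proves the claim.

*Expected gap.* Condition on the seed and on the microgrids that have ranks above $m$. The microgrid of rank $m$ is uniform in the remaining set $U$, which has $m$ elements, and the schedule $x$ does not depend on its identity. Let $Z=\sum_{i\in U}x_i$. Both $x$ and $v$ sum to zero, so

$$
\sum_{i\notin U}[x_i-a_i]^+\ge[s_m(v)-Z]^+\ge\frac{s_m(v)-Z}{m}.
$$

The term $[x_i-a_i]^+$ of the microgrid of rank $m$ has expectation at least $Z/m-v_m$. The expected gap in each slot of the phase is therefore at least $G(s_m(v)/m-v_m)$. Since $\sum_mv_m=0$, the expected regret of the episode is at least

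$$
G\delta\sum_{m=1}^n\frac{s_m(v)}{m}.\tag{23}
$$

*Choice of sign.* The sequence $s_m(v)$ is concave in $m$, with $s_0=s_n=0$. Hence $s_m(v)\ge(1-m/n)s_j(v)$ for $j\le m$, and the same holds for $-v$. If $j$ of the $m$ entries of largest magnitude are positive, then $\sigma_m(v)\le s_j(v)+s_{m-j}(-v)$. Consequently,

$$
\sum_{m=1}^n\frac{s_m(v)+s_m(-v)}{m}\ \ge\ \sum_{m=1}^n\Big(1-\frac mn\Big)\frac{\sigma_m(v)}m\ \ge\ \frac{n-1}{2n}\|v\|_H\ \ge\ \frac{\|v\|_H}4 .
$$

The middle step is Chebyshev's sum inequality for two nonincreasing sequences. For one of $v$ and $-v$, the quantity (23) is thus at least $G\delta\|v\|_H/8$.

Run $L$ episodes with this sign and independent ranks. The argument applies to each episode conditionally on the earlier ones. Hence (9) holds on average over the ranks, and so it holds for some fixed choice of them. ∎

## APPENDIX D
## PROOF OF LEMMA 3.3

We write $y_j=y_j(u)$ and $h_j=h_j^t$. The function $S_m$ is nonnegative, nondecreasing, and subadditive, and it depends only on the positive parts of its arguments. For every $\theta\ge0$,

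$$
S_m(a)\le m\theta+\sum_j[a_j-\theta]^+.\tag{24}
$$

Equality holds when $\theta$ is the $m$-th largest of the numbers $[a_j]^+$, taken to be zero if $m>2n$.

*Proof of (16).* Summation by parts and (11) give

$$
\sum_{k<J}\omega_k(c_{j,k+1}-c_{jk})=3(\bar c_j-c_{j0}).
$$

By (14), (11), and $2n\le2^J$,

$$
\Gamma(\tilde c)-\Gamma(c)=3(\eta-d)+2n\eta\,2^{-J}\sum_k2^k\omega_k\le\tfrac92\eta-3d.
$$

*Proof of (17).* Let $\Psi_k$ and $\tilde\Psi_k$ be the $k$-th terms of $\Psi(c,u)$ and $\Psi(\tilde c,u)$. Since $\tilde c_{jk}\ge c_{jk}+\eta/m_k$, we have $\tilde\Psi_k\le\Psi_k$ for all $k$. Let $\theta_k$ be the threshold specified after (24) for $\Psi_k$. Then

$$
\Psi_k=m_k\theta_k+\sum_je_{jk},\qquad e_{jk}:=[y_j-c_{jk}-\theta_k]^+.
$$

Since $m_J=1$, we have $e_{jJ}=0$ for all $j$.

First suppose that $m_k\theta_k\ge\eta/2$ for some $k$. Apply (24) to $\tilde\Psi_k$ with $\theta=\theta_k-\eta/(2m_k)\ge0$. This gives $\tilde\Psi_k\le\Psi_k-\eta/2$, and (17) follows.

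Otherwise, $\theta_k<\eta/(2m_k)$ for all $k$. In particular, $\theta_{k+1}\le\eta/m_k$ for $k<J$. Then (14) gives

$$
y_j-\tilde c_{jk}-\theta_k\le(1-\lambda_j)(y_j-c_{jk}-\theta_k)+\lambda_j(y_j-c_{j,k+1}-\theta_{k+1}).
$$

The positive part of the left side is thus at most $(1-\lambda_j)e_{jk}+\lambda_je_{j,k+1}$. Applying (24) with $\theta=\theta_k$ yields

$$
\Psi_k-\tilde\Psi_k\ge\sum_j\lambda_j(e_{jk}-e_{j,k+1}),\qquad k<J.
$$

These inequalities telescope to

$$
\Psi(c,u)-\Psi(\tilde c,u)\ge\sum_j\lambda_je_{j0}\ge\sum_j\lambda_j(y_j-c_{j0})-2n\theta_0 .
$$

The last sum is at least $\eta$ by (13) and the definition of $\eta$. Also $2n\theta_0\le m_0\theta_0<\eta/2$. This proves (17).

*Proof of (18).* Each $h_j$ is 1-Lipschitz, nondecreasing, and convex, and $\tilde c\ge c$. Hence (10), (12), and Jensen's inequality give

$$
D^t(x^t)\le d+\sum_jh_j(\bar c_j)\le d+\sum_{j,k}\omega_kh_j(\tilde c_{jk}).
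$$

Put $\omega_{J+1}=0$. By (11), $\omega_{k+1}\le\omega_k/3$. Since $h_j\ge0$, it follows from (15) that

$$
\Gamma(\tilde c)-\Gamma(c')=\sum_{j,k}(\omega_k-\omega_{k+1})h_j(\tilde c_{jk})\ge\tfrac23\big(D^t(x^t)-d\big).
$$

*Proof of (19).* Define

$$
\nu_{jk}:=[y_j-c'_{jk}]^+-[y_j-\tilde c_{jk}]^+\ge0.
$$

The $k$-th term of $\Psi$ increases in Step 3 by at most $\sum_j\nu_{jk}$. With the conventions $\tilde c_{j,-1}=-\infty$ and $h_j(-\infty)=0$, we claim that

$$
\nu_{jk}\le h_j(\min\{y_j,\tilde c_{jk}\})-h_j(\min\{y_j,\tilde c_{j,k-1}\}).\tag{25}
$$

If $y_j\ge\tilde c_{jk}$, this is an equality by (15). If $y_j<\tilde c_{jk}$, the Lipschitz property gives $y_j-\tilde c_{jk}+h_j(\tilde c_{jk})\le h_j(y_j)$. Then $\nu_{jk}\le[h_j(y_j)-h_j(\tilde c_{j,k-1})]^+$, which equals the right side of (25) by monotonicity.

Summing (25) over $k$ gives $\sum_k\nu_{jk}\le h_j(y_j)$. Summing over $j$ and using (10) proves (19).

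*Proof of (20).* Let $v=\Lambda(u'-u)$, so that $y(u')-y(u)=(v,-v)$. By subadditivity,

$$
\Psi(c,u')-\Psi(c,u)\le\sum_{l=0}^J\sigma_{\min\{2^l,n\}}(v).
$$

For $2^l<n$, the monotonicity of $\sigma_m/m$ gives

$$
\sigma_{2^l}(v)\le2\sum_{2^{l-1}<m\le2^l}\frac{\sigma_m(v)}m .
$$

These terms therefore total at most $2\|v\|_H$. Exactly two indices $l\le J$ have $2^l\ge n$, and each contributes $\|v\|_1\le\|v\|_H$. This proves (20). ∎

## REFERENCES

[1] W.-J. Ma, J. Wang, V. Gupta, and C. Chen, "Distributed energy management for networked microgrids using online alternating direction method of multipliers with regret," *IEEE Trans. Smart Grid*, 2018.

[2] H. Wang and A. Banerjee, "Online alternating direction method," in *Proc. ICML*, 2012.

[3] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[4] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *Proc. NeurIPS*, 2018.

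[5] T. Yang, L. Zhang, R. Jin, and J. Yi, "Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient," in *Proc. ICML*, 2016.

[6] M. Sellke, "Chasing convex bodies optimally," in *Proc. SODA*, 2020, arXiv:1905.11968.

[7] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," in *Proc. SODA*, 2020.

[8] N. Christianson, "A linear lower bound for convex body chasing in every norm," arXiv:2610.32670, 2026.

[9] N. Bansal and C. Coester, "Online metric allocation," arXiv:2111.15169, 2021.

[10] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," in *Proc. FOCS*, 2023, arXiv:2304.01889.

[11] A. Borodin, N. Linial, and M. E. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, no. 4, 1992.

[12] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, no. 2, 1998.

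[13] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, 2002.
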